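\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\title{Strategic delegation in a sequential model\\ with imperfectly observed contracts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}\noindent
We study strategic delegation in a linear Stackelberg market with $n$ firms and no sign constraints on quantities. When contracts are perfectly observed, later movers earn more. We show that if contracts are observed with sufficiently small independent normal errors, then in every equilibrium, pure or mixed, the $i$-th mover earns less than $C/i$ times the profit of the first mover. The constant $C$ is absolute, so the first mover outperforms all but a bounded number of its rivals. We also consider two-player leader--follower games with an interval of actions, monotone payoffs and a unique interior Stackelberg action. If payoffs are analytic near the Stackelberg outcome, that outcome is not a limit of equilibria as normal noise vanishes, in contrast with generic finite games. Analyticity cannot be replaced by infinite differentiability.
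\end{abstract}

\noindent{\small\emph{Keywords}: Sequential competition; first-mover advantage; delegation; imperfect observability}

\section{Introduction}

A central question about sequential markets is which position in the order of moves is the most profitable. In a symmetric duopoly with decreasing reaction functions it is the first (Gal-Or 1985). In the linear $n$-firm market, profits decline along the order of moves (Anderson and Engers 1992).

The answer changes when owners can give their managers strategic incentives, as in Vickers (1985), Fershtman and Judd (1987) and Sklivas (1987). Kopel and L\"offler (2008) found that the follower in a duopoly then earns more than the leader. Lekeas and Stamatopoulos (2011) obtained a complete reversal of the ranking for $n$ firms. They assumed that contracts are perfectly observed and left imperfect observation as an open problem.

Observability has been the main objection to delegation theory since Katz (1991). Bagwell (1995) showed that the slightest noise removes the value of commitment in pure equilibria. The standard reply is due to van Damme and Hurkens (1997): in a generic finite leader--follower game, some \emph{mixed} equilibrium approaches the Stackelberg outcome as noise vanishes. G\"uth, Kirchsteiger and Ritzberger (1998) extended this to generic finite two-stage games with many players. Commitment can also be valuable if contracts are sometimes observed exactly (Fershtman and Kalai 1997) or if the leader has private information (Maggi 1999).

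Other authors obtained negative results by adding a further friction. Morgan and V\'ardy (2013) made observation costly. Bhaskar (2009) introduced a price-setting supplier, whose profit cannot be approximated although the players' actions can. More recently, Greinecker, Meier and Podczeck (2026) defined sequential equilibrium for continuous games with noisy signals and applied it to a duopoly. The question addressed here is whether the reply of van Damme and Hurkens is valid when actions form an interval and the only friction is a small normal error.

Our results are as follows. First, in the linear delegation market, every limit of noisy equilibria involves less delegation than perfect observation does, and the shortfall is severe for late movers. For small noise, every equilibrium satisfies $u_i<Cu_1/i$, where $u_i$ is the profit of the $i$-th mover and $C$ is an absolute constant. The first mover's market share is at least of order $1/\ln n$, against order $1/n$ under perfect observation. We do not compute $C$, so the reversal of the ranking is established only beyond some fixed position.

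Second, the van Damme--Hurkens conclusion fails in every two-player game with an interval of actions, the monotonicity properties of Section 3.4, and payoffs that are analytic near a unique interior Stackelberg outcome. This class includes the textbook quantity duopoly. Third, analyticity matters: for a residual set of smooth games in a simple family, the Stackelberg outcome is a limit along some sequence of noise levels.

Section 2 sets out the market, Section 3 contains the results and Section 4 concludes. The longer proofs are in the Appendix.

\section{The framework}

There are $n\ge2$ firms with marginal cost $c$. Inverse demand is $P=a-Q$, where $Q=q_1+\dots+q_n$, and $A=a-c>0$. The owner of firm $i$ maximizes $u_i=\E[(P-c)q_i]$. Its manager maximizes the expectation of
$$T_i=(P-c)q_i+a_iq_i .$$

In stage 0 the owners independently choose rates $a_i\in[0,\bar a]$, possibly at random, where $\bar a\ge A$. Each manager learns his own rate, and all managers see the signals
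$$a_j+\sigma Z_j,\qquad j=1,\dots,n,$$
where the $Z_j$ are independent standard normal variables. In stage $i\ge1$, manager $i$ observes the earlier quantities and chooses $q_i$.

We call this game $G_S(\sigma)$ and consider its perfect Bayesian equilibria. At every history, a manager's beliefs about the rates of later movers are the independent posteriors given by the signals. Earlier movers know nothing more about these rates, so their quantities do not affect these beliefs.

As is customary in linear models with normal signals, quantities and price are not restricted in sign. In this specification the interior formulas of Pal and Sarkar (2001), on which Lekeas and Stamatopoulos (2011) base their payoffs, hold for all rates when $\sigma=0$. For small $\sigma$, equilibrium quantities and the margin will be positive with probability close to one. We make no claim about the game with sign constraints.

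\section{Results}
\subsection{Quantity stages}

Put $b_i=2^{n-i}a_i$, and let $m_i$ be the posterior mean of $b_i$ given its signal. Define
$$\eta_i=2^{1-i},\qquad \gamma_i=1-\eta_i,\qquad A_i=A-\sum_{j\ne i}\E b_j .$$

\head{Lemma 1.} \emph{In every equilibrium, manager $i$ chooses $q_i=(K_i+b_i)/2$, where $K_i=A-\sum_{j<i}q_j-\sum_{j>i}m_j$. Up to an additive constant and a positive factor, owner $i$'s payoff from choosing $b_i=b$ is}
\begin{equation}\label{owner}
\E\big[(\eta_iA_i+\gamma_im_i)^2\mid b_i=b\big]-b^2 .
\end{equation}

\head{Proof.} We claim that manager $i$ expects the margin $(K_i-q_i)/2^{n-i}$, which gives the stated choice. This is clear for $i=n$. If it holds for $i+1$, that manager expects the margin $(K_{i+1}-b_{i+1})/2^{n-i}$ after his optimal choice. Since $K_{i+1}=K_i-q_i+m_{i+1}$, averaging over $b_{i+1}$ proves the claim.

Expected profit is therefore $\E[K_i^2-b_i^2]/2^{n-i+2}$. Solving the recursion $K_{i+1}=(K_i-b_i)/2+m_{i+1}$ gives
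\begin{equation}\label{K}
K_i=\gamma_im_i+\eta_i\Big(A-\sum_{j\ne i}m_j\Big)+\sum_{j<i}2^{j-i}(m_j-b_j).
\end{equation}
The sum of the last two terms has mean $\eta_iA_i$ and is independent of firm $i$'s rate and signal. This yields (\ref{owner}).\qed

Under perfect observation $m_i=b_i$, and maximizing (\ref{owner}) gives
\begin{equation}\label{perfect}
b_i^*=\gamma_iD^*,\qquad q_i^*=(1-2^{-i})D^*,\qquad P^*-c=2^{-n}D^*,
\end{equation}
where $D^*=A/(1+\sum_j\gamma_j)$. This is the solution of Lekeas and Stamatopoulos (2011). In particular, $u_i^*/u_1^*=2-2^{1-i}$ increases with $i$.

\subsection{Delegation stage}

Let $\sigma>0$. If an owner does not randomize, his signal is ignored and his best rate is zero. Thus $a_1=\dots=a_n=0$ is the unique pure equilibrium, as Bagwell's argument predicts. The difficulty lies in controlling all mixed equilibria.

\head{Lemma 2.} \emph{There are an absolute constant $C$ and, for each $\eta\in(0,1)$, a number $\Theta(\eta)$ with
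$$0<\Theta(\eta)<\gamma:=1-\eta,\qquad \Theta(\eta)\le \frac{C}{\ln(1/\eta)},$$
such that the following holds. Let $\sigma\to0$ and $A'\to A^0$. For each $\sigma$, let the random choice $b$, from a fixed interval $[0,\bar b]$, be optimal for the payoff $(\eta A'+\gamma m)^2-b^2$, where $m=\E[b\mid b+\sigma Z]$ is taken as a given function of the signal. Then along a subsequence $b$ converges in probability to a constant $b^0$. If $A^0\le0$, then $b^0=0$. If $A^0>0$, then $b^0\le\Theta(\eta)(A^0-b^0)$.}

\head{Proof.} See the Appendix.

\medskip
Under perfect observation the ratio $b^0/(A^0-b^0)$ equals $\gamma$, which tends to one as $\eta\to0$. In limits of noisy equilibria it tends to zero.

\head{Proposition 1.} \emph{There are absolute constants $C$ and $\kappa<1$ with the following property. Fix $n$, $A$ and $\bar a$. Every sequence of equilibria of $G_S(\sigma)$ with $\sigma\to0$ has a subsequence along which, in probability,
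$$b_i\to\theta_iD,\qquad q_i\to(\theta_i+2^{-i})D,\qquad P-c\to2^{-n}D,$$
where $D=A/(1+\sum_j\theta_j)$ and the constants $\theta_i$ satisfy}
$$0\le\theta_i\le\min\{\kappa\gamma_i,\ C/i\}.$$

\head{Proof.} Since $\gamma_1=0$, owner 1 chooses $b_1=0$. By Lemma 2 we may assume that $A_i\to A_i^0$ and $b_i\to b_i^0$ for all $i$. Put $D=A-\sum_jb_j^0$, so that $D=A_i^0-b_i^0$ for each $i$. If some $b_i^0$ is positive, Lemma 2 gives $D>0$. Otherwise $D=A>0$.

Hence all $A_i^0$ are positive, and $\theta_i=b_i^0/D\le\Theta(2^{1-i})$ for $i\ge2$. This gives the bound $C/i$. The ratios $\Theta(\eta_i)/\gamma_i$ are below one and tend to zero, so their supremum $\kappa$ is below one. Finally $m_i\to b_i^0$, and the limits of quantities and price follow from (\ref{K}).\qed

\head{Corollary 1.} \emph{There is an absolute constant $C$ such that, for any $n,A,\bar a$ and all sufficiently small $\sigma>0$, every equilibrium of $G_S(\sigma)$ satisfies:}

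\emph{(i) $0<u_i<Cu_1/i$ for all $i$;}

\emph{(ii) $\E q_1>A/(C\ln n)$;}

\emph{(iii) $\E P-c>(P^*-c)\max\{1,\ n/(C\ln n)\}$.}

\head{Proof.} Equilibrium quantities are uniformly bounded, so expectations converge along the subsequences of Proposition 1. The limits of profits are positive, and
$$\frac{u_i}{u_1}\to2\theta_i+2^{1-i},\qquad \E q_1\to\frac D2,\qquad \frac{\E P-c}{P^*-c}\to\frac{1+\sum_j\gamma_j}{1+\sum_j\theta_j}.$$
Now $\sum_j\theta_j=O(\ln n)$, $\sum_j\theta_j\le\kappa\sum_j\gamma_j$ and $1+\sum_j\gamma_j\ge n/2$. For large $C$, a sequence of equilibria with $\sigma\to0$ that violated one of the claims would contradict these limits.\qed

The first mover commits through his quantity, whereas later firms rely on their contracts. A contract affects rivals only if its owner randomizes, which requires him to be indifferent among the rates he uses. Indifference fixes the rivals' inference from the signal. The proof shows that no distribution of rates concentrated near the perfect-observation rate can both generate this inference and deter small reductions of the rate.

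\subsection{Comparison with Cournot competition}

Let $G_C(\sigma)$ be the same game with simultaneous quantity choices. Under perfect observation its margin is $A/(n^2+1)$ (Vickers 1985).

\head{Corollary 2.} \emph{There is an absolute constant $C$ such that, for any $n,A,\bar a$ and all sufficiently small $\sigma>0$, every equilibrium of $G_C(\sigma)$ satisfies}
$$\E P-c>\frac{A}{n^2+1}\max\Big\{1,\ \frac{\ln n}{C}\Big\}.$$

\head{Proof.} Put $b_i=a_i$ and $K_i=A-\sum_{j\ne i}\E[q_j\mid\text{signals}]$. The managers' first-order conditions give
$$q_i=\frac{K_i+b_i}{2},\qquad K_i=m_i+\frac{2}{n+1}\Big(A-\sum_jm_j\Big).$$
Profit is $\E[K_i^2-b_i^2]/4$, so (\ref{owner}) holds with $\eta_i=\eta=2/(n+1)$ for all $i$. As in Proposition 1, every limit of the margin has the form $A/[(n+1)(1+\sum_j\theta_j)]$ with $0\le\theta_j\le\Theta(\eta)$. The choice $\theta_j=1-\eta$ would give $A/(n^2+1)$. The two bounds on $\Theta$ complete the proof.\qed

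\subsection{Beyond the linear model}

Consider now a leader who chooses $x$ in a compact interval $\X$, and a follower who sees $s=x+\sigma Z$. We label each action of the follower by the point $y\in\X$ to which it is a best reply. The leader's payoff is $U(x,y)$. The follower's choice $y(s)$ solves his first-order condition
$$\E[\Phi(x,y(s))\mid s]=0 .$$
We call the game \emph{monotone} if $U$ and $\Phi$ are continuously differentiable and
$$\Phi(x,x)=0,\qquad \Phi_x>0>\Phi_y,\qquad U_y\ge0 .$$
After relabeling, and reversing the axes if needed, this covers both strategic substitutes and strategic complements. The textbook quantity duopoly has $\X=[0,1]$, $U=x(1-2x+y)/2$ and $\Phi=x-y$. Under perfect observation the leader maximizes $v(x)=U(x,x)$.

\head{Proposition 2.} \emph{Consider a monotone game in which $v$ has a unique maximizer $x^*$, interior to $\X$. Suppose that $U$ and $\Phi$ are real analytic near $(x^*,x^*)$ and that $U_y(x^*,x^*)>0$. Then there is $\alpha>0$ such that, for all sufficiently small $\sigma>0$, the leader earns at most $v(x^*)-\alpha$ in every equilibrium, pure or mixed. In particular, the Stackelberg outcome is not a limit of equilibrium outcomes.}

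\head{Proof.} See the Appendix.

\medskip
To see the role of analyticity, let $\Omega$ be the open set of functions $\omega\in C^\infty[0,1]$ with $\omega'>0$, $\omega''>0$ and $\omega'(0)<1<\omega'(1)$. The game $U=y-\omega(x)$, $\Phi=x-y$ satisfies all the other assumptions of Proposition 2.

\head{Proposition 3.} \emph{For a residual set of $\omega\in\Omega$, there are noise levels $\sigma_j\to0$ and corresponding equilibria whose outcomes converge to the Stackelberg outcome.}

\head{Proof.} See the Appendix.

\section{Conclusions}

In the linear market without sign constraints, the advantage of very late movers depends on exact observation of contracts. Under small normal errors, every firm beyond a fixed position earns less than the first mover, whichever equilibrium is played. Likewise, randomization cannot recover the full value of commitment in the analytic games of Proposition 2.

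Our delegation bounds are upper bounds. Whether the order $1/i$ is attained remains open, as does the exact set of limit outcomes. The proofs also rely on normal errors, and other distributions require a separate analysis.

\section*{Appendix}

We begin with a monotone game as in Section 3.4. Given a distribution $\mu$ of $x$ and the follower's response to it, put
$$f(x)=V-\E\,U(x,y(x+\sigma Z)).$$
Call $\mu$ \emph{admissible with value $V$} if $f=0$ on its support and $f\ge0$ at all actions below the top of its support. Equilibrium strategies are admissible. Define
$$p(s)=\int e^{-(s-x)^2/2\sigma^2}\mu(dx)\le1,\qquad w=-\sigma^2\ln p,\qquad m(s)=\E[x\mid s].$$
By the monotone likelihood ratio property, $m$ and $y$ are nondecreasing. Both take values in the convex hull of the support. Also,
\begin{equation}\label{tw}
w'(s)=s-m(s),\qquad |w'|\le\sqrt{2w},\qquad w(s)\ge\tfrac12\,\mathrm{dist}(s,\mathrm{supp}\,\mu)^2 .
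\end{equation}
The identity is Tweedie's formula (see Efron 2011). The first inequality, also used by Jiang and Zhang (2009), follows from $\E[e^{(s-x)^2/2\sigma^2}\mid s]=1/p(s)$ and Jensen's inequality.

Take admissible distributions with $\sigma\to0$. Passing to a subsequence, assume that $V\to V_0$, that the supports converge to a set $S$ in the Hausdorff metric, and that $w\to W$ locally uniformly. Call $s$ \emph{regular} if $W'(s)$ exists. Since $s^2/2-w$ is convex, almost every $s$ is regular, $m(s)\to M(s):=s-W'(s)$ at regular points, and $M$ is continuous on the set of these points.

The identity $\E[e^{hx/\sigma^2}\mid s]=\exp(\sigma^{-2}\int_s^{s+h}m)$ and Markov's inequality, with small $|h|$, show that the posterior at a regular point concentrates at $M(s)$. Hence $y(s)\to M(s)\in S$ at such points. Finally, $\E(x-s)^2=\sigma^2$, so $y(s)-x\to0$ in probability. By indifference, $v(x)\to V_0$ in probability.

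\head{Lemma A1.} \emph{Suppose that $\{v\ge V_0\}=[x_-,x_+]$ and $\{v=V_0\}=\{x_-,x_+\}$, where possibly $x_-=x_+$. Then $\max S\le x_+$, the function $W$ is strictly decreasing on $(-\infty,x_-]$, $W(x_-)=0$, and $x\to x_-$ in probability.}

\head{Proof.} At the top $\bar x$ of the support we have $y\le\bar x$, so $V\le v(\bar x)$. This gives $\max S\le x_+$.

If $x\in S$ and $s>x$ is regular, indifference and monotonicity give $V_0\le U(x,M(s))$. By continuity this also holds when $s=x$ is regular. Suppose that a regular $s<x_-$ had $M(s)\le s$. Taking $x=M(s)$ would give $V_0\le v(x)$ with $x<x_-$, which is false. Thus $W'<0$ almost everywhere below $x_-$.

Every weak limit of $\mu$ is carried by $\{x_-,x_+\}$, and $W$ vanishes at each of its atoms. Suppose that $x_+>x_-$ is an atom. Deviations to regular points $s\in(x_-,x_+)$ give $U(s,M(s))\le V_0<v(s)$. Hence $M(s)<s$ on this interval, and $W(x_+)>W(x_-)\ge0$, a contradiction.\qed

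The next lemma is the main step. It compares two areas between the leader's indifference curve and the diagonal.

\head{Lemma A2.} \emph{There is an absolute constant $k\ge8$ with the following property. Let $0<\delta\le1/10$ and $\eps=\delta^k$. In the setting of Lemma A1, suppose that $\X\supset[-1-10\delta,1+10\delta]$ and $-1<x_-\le x_+\le1/2$. Suppose that $U$ and $\Phi$ extend holomorphically to $|x|,|y|<1+10\delta$, are bounded there by $1/\delta$, and satisfy
$$|U_y(x,x)|\ge\delta,\qquad|\Phi_x(x,x)|\ge\delta,\qquad|U(x,x)-V_0|\le\eps$$
for all complex $|x|<1+10\delta$. For $s\in[-1,1]$, let $\psi(s)$ be the solution near $s$ of $U(s,\psi(s))=V_0$. Then}
\begin{equation}\label{area}
\int_{-1}^{x_+}(\psi(s)-s)\,ds\le0 .
\end{equation}

\head{Proof.} Throughout, $C$ denotes absolute constants that do not depend on $k$. We use three terms for the size of a quantity:
\begin{itemize}
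\item \emph{moderate}: at most $\delta^{-C}$;
\item \emph{negligible}: at most $\delta^{-C}\eps^{1/8}$, and we write $\nu$ for any such quantity;
\item \emph{tiny}: $O(\exp(-\eps^{1/3}/\sigma^2))$ as $\sigma\to0$.
\end{itemize}
Constants in $O(\cdot)$ may depend on the game and on $\delta$. We take $k$ so large that each negligible quantity below is smaller than the power of $\delta$ with which it is compared. We then take $\sigma$ small. Note that $\psi$ exists and $|\psi(s)-s|\le\delta^{-C}\eps$.

\step{Step 1: a reference solution.}
We construct a response that makes the leader almost indifferent, posteriors that almost justify it, and a test function. Truncation at a degree proportional to $\sigma^{-2}$ is borrowed from analytic WKB theory (Sj\"ostrand 1982).

Let $d=\lfloor\eps^{1/8}/\sigma^2\rfloor$. For $\rho\in\{1+6\delta,1+8\delta\}$, give power series in $t$ the norm $\|h\|=\sum|h_j|\rho^j$. Let $\mathcal A_\rho$ be the Banach algebra of real polynomials modulo $t^{d+1}$, represented in degree at most $d$. On it, the operator $\partial=\sigma^2\,d/dt$ has norm at most $\eps^{1/8}$.

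Let $\Gamma(t,\tau)=\sum_j\tau^j\Gamma_j(t)$ be such that $\sum_j(\rho+\delta/2)^j\|\Gamma_j\|$ is moderate. For $z\in\mathcal A_\rho$ with $\|z-t\|\le\delta/8$, define
$$\Gamma[z]=\sum_j(z-\partial)^j\,\Gamma_j\in\mathcal A_\rho,$$
where $z$ acts by multiplication. Let $\langle\cdot\rangle^z_\tau$ be expectation under the density proportional to $\exp((\tau t-\int_0^tz)/\sigma^2)$ on $I=[-1-4\delta,1+4\delta]$. We claim that, if $\|z-t\|$ is negligible and $\tau$ is real with $|\tau|\le1+2\delta$, then
\begin{equation}\label{ibp}
\langle\Gamma(\cdot,\tau)\rangle^z_\tau=\langle\Gamma[z]\rangle^z_\tau+O(e^{-\eps^{1/4}/\sigma^2}).
\end{equation}
Indeed, integration by parts expresses $\langle(z-\tau)h-\sigma^2h'\rangle^z_\tau$ as a boundary term. This term is $O(e^{-\delta^2/4\sigma^2})\|h\|$, because $z'$ is close to one and the mode is at distance at least $\delta$ from the ends of $I$. Dropping the powers above $d$ changes a series on $I$ by at most $e^{-\delta d}$ times its norm. Hence
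$$\langle(z-\partial)h\rangle^z_\tau=\tau\langle h\rangle^z_\tau+O(e^{-\eps^{1/4}/\sigma^2})\|h\|.$$
Iterating and summing, with $\|z-\partial\|\le\rho+\delta/4$, proves (\ref{ibp}).

We now solve three equations in turn:
\begin{enumerate}
\item[(a)] $\Gamma[t]=0$ for $Y\in\mathcal A_{1+8\delta}$, where $\Gamma(t,\tau)=U(\tau,Y(t))-V$;
\item[(b)] $\Gamma[z]=0$ for $z\in\mathcal A_{1+6\delta}$, where $\Gamma(t,\tau)=\Phi(t,Y(\tau))$;
\item[(c)] $J[z]=0$ for $g\in\mathcal A_{1+6\delta}$, where
$$J(t,\tau)=(\tau-g(t))\,U_y(t,Y(\tau))+\sigma^2U_{xy}(t,Y(\tau)).$$
\end{enumerate}
By Cauchy's estimates, each left side has a moderate second derivative in its unknown on the ball of radius $\delta/8$ around $t$. Deleting $\partial$ changes the left side and its first derivative negligibly. Thus, when the unknown equals $t$, the left side is negligible. Its derivative there is, up to a negligible operator, multiplication by $U_y(t,t)$, by $\Phi_y(t,t)=-\Phi_x(t,t)$ and by $-U_y(t,t)$, respectively. These operators have moderate inverses. The contraction principle therefore gives solutions with $Y-t$, $z-t$ and $g-t$ negligible.

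Write $\langle\cdot\rangle_s=\langle\cdot\rangle^z_s$, and let $\varphi_\sigma$ be the density of $\sigma Z$. By (\ref{ibp}),
\begin{equation}\label{ref}
\langle\Phi(\cdot,Y(s))\rangle_s\ \text{ and }\ \langle J(\cdot,s)\rangle_s\ \text{ are tiny for }|s|\le1 .
\end{equation}
Likewise,
$$f_0(x)=\int_I\big(V-U(x,Y(s))\big)\varphi_\sigma(s-x)\,ds$$
is $O(e^{-\eps^{1/4}/\sigma^2})$ for $|x|\le1+2\delta$. Since $f_0''=O(\sigma^{-2})$, interpolation shows that $f_0$ and $f_0'$ are tiny for $|x|\le1+\delta$.

Let $\Lambda(s)=\int_I\exp((st-\int_0^tz)/\sigma^2)\,dt$. For complex $s$ within $\delta$ of $[-1,1]$, move the contour to the horizontal segment through $t_0=z^{-1}(s)$. The phase differs from its value at $t_0$ by $-(1+\nu)(t-t_0)^2/2$, so the vertical sides contribute an exponentially small relative error. Laplace's method gives, uniformly,
$$\Lambda(s)=(1+o(1))\,\sigma\sqrt{2\pi/z'(t_0)}\;\exp\Big(\big(st_0-\textstyle\int_0^{t_0}z\big)/\sigma^2\Big).$$
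Hence the reference mean $m_0=\sigma^2\Lambda'/\Lambda$ is holomorphic within $\delta/2$ of $[-1,1]$, and $m_0(s)-s$ is negligible there.

The polynomials $Y$ are equicontinuous on $I$ and $f_0\to0$, so $Y\to\psi$ on $[-1,1]$. The reference posteriors concentrate at their means, so (\ref{ref}) also gives $m_0\to\psi$.

\step{Step 2: comparison of the true and reference posteriors.}
Let $E_0=\min\{W(-1),\sqrt\eps\}$, which is positive by Lemma A1. Fix $0<E<E_0$ and put
$$G=\{s:w(s)\le E\},\qquad\beta=e^{-E/2\sigma^2}.$$
By Lemma A1 and (\ref{tw}), $G\subset[-1,1]$ for small $\sigma$. Tiny quantities are $o(\beta^2)$.

For $|s|\le1+\delta/2$, put $e=m_0-m$ and $F=e\sqrt p$. Put $F=0$ elsewhere. By (\ref{tw}), $|F|\le\beta$ outside $G$. Choose a negligible $\lambda\ge\eps^{1/8}$, independent of $\sigma$, that bounds $|m_0(s)-s|$ on the complex neighborhood above. Define
$$T=\frac{\lambda^2}{\sigma^2},\qquad s_\zeta=s+\frac{\sigma^2\zeta}{\lambda},\qquad N(s)=\beta+\sup_{\zeta\in\mathbb R}\frac{|F(s_\zeta)|}{1+|\zeta|}.$$

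Fix $s\in G$ and write $N=N(s)$. For complex $|\zeta|\le T$, let
$$L(\zeta)=\E[e^{\zeta(x-s)/\lambda}\mid s],\qquad L_0(\zeta)=\langle e^{\zeta(x-s)/\lambda}\rangle_s,\qquad R=L/L_0 .$$
By (\ref{tw}), $\sqrt{2w}$ is 1-Lipschitz. Hence $|m(s_\zeta)-s_\zeta|\le\sqrt{2E}+\lambda\le2\lambda$ for real $|\zeta|\le T$, and $p(s_\zeta)\ge p(s)e^{-2|\zeta|}$. The logarithmic derivatives of $L$ and $L_0$ are $(m(s_\zeta)-s)/\lambda$ and $(m_0(s_\zeta)-s)/\lambda$. Using $|L(\zeta)|\le L(\mathrm{Re}\,\zeta)$, we obtain for complex $|\zeta|\le T$
\begin{equation}\label{mgf}
|L(\zeta)|\le e^{3|\zeta|},\qquad|\ln L_0(\zeta)|\le2|\zeta| .
\end{equation}

Consider the holomorphic function
$$H(\zeta)=-\lambda R'(\zeta)\big(p(s)L_0(\zeta)e^{-\zeta^2/2T}\big)^{1/2}.$$
For real $\zeta$ we have $\lambda R'/R=-e(s_\zeta)$ and $p(s_\zeta)=p(s)L(\zeta)e^{-\zeta^2/2T}$. Therefore $H(\zeta)=F(s_\zeta)\sqrt{R(\zeta)}$ on the real segment. We claim that
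\begin{equation}\label{H}
|H(\zeta)|\le CNe^{C|\zeta|}\qquad\text{for complex }|\zeta|\le T/2 .
\end{equation}

By (\ref{mgf}) and Cauchy's estimate, $|H(\zeta)|\le C\lambda\sqrt{p(s)}\,e^{C|\zeta|}$ on this disc. Let $r\le T/2$ be maximal with $R\le2$ on $[-r,r]$. If $r<T/2$, then
$$\lambda\ln2\le\int_{-r}^r|e(s_\zeta)|\,d\zeta\le \frac{CNe^{Cr}}{\sqrt{p(s)}} .$$
If $r=T/2$, then $\lambda\sqrt{p(s)}\le1\le Ne^r$. In both cases $|H(\zeta)|\le CNe^{Cr+C|\zeta|}$, which proves (\ref{H}) for $|\zeta|\ge r/2$.

On the upper half-disc of radius $r$, the function $H(\zeta)/(\zeta+i)$ is bounded by $2N$ on the diameter and by $CNe^{Cr}$ on the arc. Seen from a point with $|\zeta|\le r/2$, the arc has harmonic measure at most $C|\zeta|/r$. The two-constants theorem, that is, the maximum principle for the logarithm of the modulus, gives (\ref{H}) there. The lower half-disc is symmetric.

We draw two consequences. First, differentiating $F(s_\zeta)=H/\sqrt R$ at $\zeta=0$ gives $(\sigma^2/\lambda)|F'(s)|\le CN(s)$ on $G$. We use this as in the maximal inequality of Peetre (1975). The function $\phi=(|F|-\beta)_+$ is Lipschitz and supported in $G$, and $N(s_\zeta)\le(1+|\zeta|)N(s)$. So for $0<\ell\le1$ and real $\zeta$,
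$$\phi(s_\zeta)\le\Big(\frac1\ell\int_\zeta^{\zeta+\ell}\phi(s_\xi)^2d\xi\Big)^{1/2}+C\ell(1+|\zeta|)N(s).$$
Divide by $1+|\zeta|$, take the supremum, and choose $\ell$ to be a small absolute constant. This gives
$$N(s)^2\le C\beta^2+C\int_{\mathbb R}\frac{\phi(s_\xi)^2}{(1+|\xi|)^2}\,d\xi .$$
Integrating over $G$, we get
\begin{equation}\label{max}
\int_GN^2\le C\beta^2+C\int_GF^2 .
\end{equation}

Second, (\ref{H}) and $R(0)=1$ give $|L-L_0|\le Ce^{C|\zeta|}N/(\lambda\sqrt{p(s)})$. Cauchy's estimate on the circle $|\zeta|=j$ yields
$$\big|\E[(x-s)^j\mid s]-\langle(x-s)^j\rangle_s\big|\le \frac{C^j\lambda^{j-1}N}{\sqrt{p(s)}},\qquad2\le j\le T/2 .$$
For $j=1$ the difference of moments is exactly $-e(s)$.

By (\ref{mgf}), the event $|x-s|>4\lambda$ has probability at most $2e^{-T}$ under both posteriors. From now on we omit this event from conditional expectations, at a tiny cost. Let $h$ be holomorphic and moderate on $|x-s|<\delta$, and let $j=\lfloor T/2\rfloor$. On the real line, $h\,1_{\{|x-s|\le\delta/2\}}$ differs from the Taylor polynomial of $h$ of degree $j-1$ by at most a moderate multiple of $(2|x-s|/\delta)^j$. This error has tiny expectation, since (\ref{mgf}) bounds the $j$-th absolute moments by $(C\lambda)^j$. Summing the moment estimates gives
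\begin{equation}\label{comp}
\E[h\mid s]-\langle h\rangle_s=-h'(s)e(s)+\nu\,\frac{N(s)}{\sqrt{p(s)}},\qquad s\in G .
\end{equation}

\step{Step 3: the leader's first-order condition.}
Let $s\in G$. The concentration just noted and the strict monotonicity of $\Phi$ imply $|y(s)-s|\le5\lambda$. Thus $x$, $g(x)$, $y(s)$ and $Y(s)$ all differ negligibly from $s$.

Apply (\ref{comp}) to $\Phi(\cdot,Y(s))$ and to $J(\cdot,s)$. By (\ref{ref}) and $|e|\le N/\sqrt p$,
\begin{align*}
\E[\Phi(x,Y(s))\mid s]&=-\Phi_x(s,s)\,e+\nu N/\sqrt p,\\
\E[J(x,s)\mid s]&=U_y(s,s)\,e+\nu N/\sqrt p .
\end{align*}
By the follower's condition, the first left side also equals $(Y-y)(\Phi_y(s,s)+\nu)$, up to a tiny error. Since $\Phi_y=-\Phi_x$ on the diagonal,
$$Y-y=e+\nu N/\sqrt p .$$

At each support point with $|x|\le1+\delta$, admissibility gives $f(x)=0$ and $f'(x)\le0$. Hence
$$\sigma^2(f-f_0)'(x)+(x-g(x))(f-f_0)(x)$$
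is bounded above by a tiny quantity. Integrate this inequality against $\mu$ over these points, differentiating the normal density under the integral sign. Since $\int_{G^c}(1+|s|)p=O(\beta^2)$, we obtain
\begin{equation}\label{foc}
\int_G\E\Big[\Big(\sigma^2\frac{\partial}{\partial x}+s-g(x)\Big)\big(U(x,Y(s))-U(x,y(s))\big)\,\Big|\,s\Big]\,p(s)\,ds\le O(\beta^2).
\end{equation}

By Taylor's formula, the expression inside the expectation is $(Y-y)J(x,s)+\nu(Y-y)^2$. The left side of (\ref{foc}) is therefore $\int_G(U_y(s,s)F^2+\nu N^2)$. Since $U_y(s,s)\ge\delta$, inequality (\ref{max}) gives
$$\int_G(m_0-m)^2p=O(e^{-E/\sigma^2}).$$
It follows that $m-m_0\to0$ in $L^2$ on compact subsets of $\{W<E\}$. Letting $E$ increase to $E_0$, we conclude that
\begin{equation}\label{ode}
W'(s)=s-\psi(s)\qquad\text{on }\{W<E_0\}.
\end{equation}

\step{Step 4: the two areas.}
The function $s-\psi(s)$ is nonnegative exactly on $[x_-,x_+]$. Let $B$ be its integral over that interval, so that $B\le\delta^{-C}\eps<\sqrt\eps$.

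If $E_0>B$, then (\ref{ode}), continuity and $W(x_-)=0$ give $W\le B$ on all of $[x_-,1]$. This is impossible, because $\max S\le1/2$ implies $W(1)\ge1/8$. Hence $E_0\le B$, and so $E_0=W(-1)$. As $W$ is strictly decreasing on $[-1,x_-]$, equation (\ref{ode}) holds on $(-1,x_-]$. Therefore
$$\int_{-1}^{x_-}(\psi(s)-s)\,ds=W(-1)\le B,$$
which is (\ref{area}).\qed

\head{Proof of Proposition 2.} We prove the bound for all admissible distributions. Their values are at most $v(x^*)$, as in the first line of the proof of Lemma A1. If the claim fails, there is a sequence with $\sigma\to0$ and $V_0=v(x^*)$. Then $x_-=x_+=x^*$, and we translate this point to $0$.

Rescale actions and signals by a small $r>0$, and use the functions
$$\frac{U(rx,ry)-V_0}{r},\qquad\frac{\Phi(rx,ry)}{r}.$$
For a fixed small $\delta$ and all small $r$, they are holomorphic on $|x|,|y|<2$ and satisfy the size and derivative bounds of Lemma A2. Since $v'(0)=0$, the first function is $O(r)$ on the diagonal, hence at most $\delta^k$ for small $r$. Lemma A2 gives $\int_{-1}^0(\psi(s)-s)\,ds\le0$. But $0$ is the unique maximizer of $v$, so $\psi(s)>s$ for $s\ne0$. This is a contradiction.\qed

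\head{Proof of Lemma 2.} Suppose first that $A^0\le0$, and let the owner's payoff converge to $V_0$. The choice $b=0$ shows that $V_0\ge0$. Since $\E(m-b)^2\le\sigma^2$, indifference gives $(\eta A^0+\gamma b)^2-b^2\to V_0$ in probability. This expression is strictly decreasing in $b\ge0$, so $b$ converges to a constant $b^0$.

If $b^0>0$, then $V_0\ge0$ forces $\eta A^0+\gamma b^0\le-b^0$. After a deviation to $0$, monotonicity gives $m\le b^0+o(1)$ with probability tending to one. The deviation thus earns at least $V_0+(b^0)^2-o(1)$, a contradiction.

Now let $A^0>0$ and put $x=b/A'$. After division by $A'^2$, the game is
$$U(x,y)=(\eta+\gamma y)^2-x^2,\qquad\Phi(x,y)=x-y .$$
Here $v(x)=\eta(1-x)(\eta+(1+\gamma)x)$, with maximizer $x^*=\gamma/(1+\gamma)$ and maximum at most $\eta$. The choice $x=0$ gives $V\ge\eta^2=v(0)$. The top $\bar x$ of the support satisfies $v(\bar x)\ge V>0$, so $\bar x<1$. The strategy is therefore admissible on $\X=[0,2]$, and Lemma A1 gives $x\to x_-$.

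By Proposition 2, in the form just proved, $x_-$ is below $x^*$ by an amount that depends only on $\eta$. Hence the ratio $b^0/(A^0-b^0)=x_-/(1-x_-)$ is bounded away from $x^*/(1-x^*)=\gamma$. Since $x_-<1/2$, it remains to prove that $x_-=O(1/\ln(1/\eta))$ as $\eta\to0$.

Put $\delta=(6\eta)^{1/k}$ and $s_0=20\delta$. We may assume $x_->s_0$. Change coordinates by $x=1+(1-s_0)\tilde x$, and likewise for $y$ and $s$. The disc $|\tilde x|<1+10\delta$ lies within $|x-1|<1-s_0/2$. For $x$ and $y$ in this disc,
$$|U|\le8,\qquad|v-V_0|\le6\eta=\delta^k,\qquad|U_y|\ge\gamma^2s_0 .$$
Also $x_+<1$. Thus Lemma A2 applies for small $\eta$.

In the original coordinates, $\psi(s)=(\sqrt{s^2+V_0}-\eta)/\gamma$, and (\ref{area}) becomes
$$\int_{s_0}^{x_+}\big(\sqrt{s^2+V_0}-s\big)\,ds\le\eta\int_{s_0}^{x_+}(1-s)\,ds\le\frac\eta2 .$$
For small $\eta$ we have $\sqrt{V_0}\le s_0<1/3\le x_+$, so the left integrand is at least $V_0/(3s)$. Moreover $V_0=v(x_-)\ge\eta x_-$, because $(1-x_-)(1+\gamma)\ge1$. It follows that
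$$x_-\ln\frac1{3s_0}\le\frac32 .$$
Since $s_0=20(6\eta)^{1/k}$, the bound follows.\qed

\head{Proof of Proposition 3.} Let $\Omega_j$ be the interior of the set of $\omega\in\Omega$ that have, for some $\sigma<1/j$, an equilibrium with value above $\max v-1/j$. If equilibrium values tend to $\max v$ as $\sigma\to0$, the outcomes tend to the Stackelberg outcome by Lemma A1. So it suffices to show that each $\Omega_j$ is dense.

\step{An equilibrium of a nearby game.}
Fix $\omega$ and a value $V$ slightly below $v(x^*)$, and put $\psi=V+\omega$. Then $\psi(0)>0$, and $\psi(x')<x^*$ for some $x'\in(x^*,1)$. Extend $\psi$ to an increasing diffeomorphism of $\mathbb R$. Let $\mu$ have density proportional to
$$\exp\Big(\big(x^2/2-\textstyle\int_0^x\psi^{-1}\big)/\sigma^2\Big)\qquad\text{on }[0,x^*].$$
By Laplace's method, $\bar m(x)=\E\,m(x+\sigma Z)$ tends to $\psi$ in $C^\infty[0,x']$, and to $\min\{\psi,x^*\}$ uniformly on $[0,1]$.

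Fix a small $\sigma$. Replace $\mu$ by a weakly close distribution with an odd number $N$ of atoms $x_1<\dots<x_N$ in $(0,x^*)$. This changes $\bar m$ arbitrarily little in $C^\infty$. Take a smooth cutoff $0\le\chi\le1$ that equals one near $[0,x^*]$ and zero near $[x',1]$. With $t_0=\max(\bar m-\psi)_+$ and a small $t>0$, set
$$\tilde\omega=\chi(\bar m-V)+(1-\chi)(\omega+t_0)+t\prod_i(x-x_i)^2 .$$
Then $\tilde\omega$ is as close to $\omega$ as we wish. The function $f=V+\tilde\omega-\bar m$ is nonnegative, vanishes exactly at the atoms, and has $f''>0$ there. So we have an equilibrium for $\tilde\omega$ with value $V$.

\step{Persistence.}
This equilibrium survives small changes in $\tilde\omega$ if the system $f(x_i)=f'(x_i)=0$ has a nonsingular Jacobian in the atoms, the normalized weights and $V$. The Jacobian determinant is a polynomial in $t$. Its coefficient of $t^N$ is a nonzero multiple of the determinant $\mathcal D$ of the derivative of $(\bar m(x_i)-V)_i$ in the weights and $V$. The function $\mathcal D$ is real analytic on the connected set of ordered real atoms and positive normalized weights. It therefore suffices to find one configuration with $\mathcal D\ne0$. We can then choose our atoms, weights and $t$ so that the Jacobian is nonsingular.

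Take $x_i=i\Delta$ and equal weights, and let $\varphi_i$ be the signal density given $x_i$. A variation $(h_l)$ of the logarithms of the weights changes $\bar m(x_i)$ by
$$\sum_{l<r}(h_r-h_l)(x_r-x_l)\int\frac{\varphi_i\varphi_l\varphi_r}{(\varphi_1+\dots+\varphi_N)^2}\,ds .$$
For $r\ge l+2$ we have $\varphi_l\varphi_r\le e^{-\Delta^2/\sigma^2}\varphi_{l+1}\varphi_{r-1}$. As $\Delta\to\infty$, the integral is thus $O(e^{-\Delta^2/\sigma^2})$ unless $r=l+1$ and $i\in\{l,r\}$. In that case it equals, up to the same error, its two-atom value, which is $e^{-(1+o(1))\Delta^2/8\sigma^2}$ and is the same for all such indices.

After rescaling, the change in $\bar m(x_i)$ therefore tends to $d_{i-1}+d_i$, where $d_i=h_{i+1}-h_i$ and $d_0=d_N=0$. These $N$ sums have alternating sum zero. Since $N$ is odd, they can all be equal only if they all vanish, and then every $d_i$ vanishes. Hence $\mathcal D\ne0$ for large $\Delta$, and $\tilde\omega$ can be chosen in $\Omega_j$.\qed

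\section*{References}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

Anderson, S. and Engers, M. (1992), Stackelberg versus Cournot oligopoly equilibrium, International Journal of Industrial Organization, 10, 127--135.

Bagwell, K. (1995), Commitment and observability in games, Games and Economic Behavior, 8, 271--280.

Bhaskar, V. (2009), Commitment and observability in a contracting environment, Games and Economic Behavior, 66, 708--720.

Efron, B. (2011), Tweedie's formula and selection bias, Journal of the American Statistical Association, 106, 1602--1614.

Fershtman, C. and Judd, K. (1987), Equilibrium incentives in oligopoly, American Economic Review, 77, 927--940.

Fershtman, C. and Kalai, E. (1997), Unobserved delegation, International Economic Review, 38, 763--774.

Gal-Or, E. (1985), First mover and second mover advantages, International Economic Review, 26, 649--653.

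Greinecker, M., Meier, M. and Podczeck, K. (2026), Sequential equilibria in a class of infinite extensive form games, arXiv:2604.25784.

G\"uth, W., Kirchsteiger, G. and Ritzberger, K. (1998), Imperfectly observable commitments in $n$-player games, Games and Economic Behavior, 23, 54--74.

Jiang, W. and Zhang, C.-H. (2009), General maximum likelihood empirical Bayes estimation of normal means, Annals of Statistics, 37, 1647--1684.

Katz, M. (1991), Game-playing agents: unobservable contracts as precommitments, Rand Journal of Economics, 22, 307--328.

Kopel, M. and L\"offler, C. (2008), Commitment, first-mover-, and second-mover advantage, Journal of Economics, 94, 143--166.

Lekeas, P. and Stamatopoulos, G. (2011), Strategic delegation in a sequential model with multiple stages, arXiv:1107.3198.

Maggi, G. (1999), The value of commitment with imperfect observability and private information, Rand Journal of Economics, 30, 555--574.

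Morgan, J. and V\'ardy, F. (2013), The fragility of commitment, Management Science, 59, 1344--1353.

Pal, D. and Sarkar, J. (2001), A Stackelberg oligopoly with nonidentical firms, Bulletin of Economic Research, 53, 127--134.

Peetre, J. (1975), On spaces of Triebel--Lizorkin type, Arkiv f\"or Matematik, 13, 123--130.

Sj\"ostrand, J. (1982), Singularit\'es analytiques microlocales, Ast\'erisque, 95.

Sklivas, S. (1987), The strategic choice of managerial incentives, Rand Journal of Economics, 18, 452--458.

van Damme, E. and Hurkens, S. (1997), Games with imperfectly observable commitment, Games and Economic Behavior, 21, 282--308.

Vickers, J. (1985), Delegation and the theory of the firm, Economic Journal, 95, 138--147.

\endgroup
\end{document}
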